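# How Long Can N-simplicial Attention Resist Over-smoothing?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dussolle and Liò (2025) showed that N-simplicial attention with small weights over-smooths as ordinary attention does, and conjectured the same in continuous time. We prove that every order $N\ge2$ has a second phase. Consider $n$ nearly orthogonal tokens and single-head layers with independent Gaussian weights, normalized outputs, polynomial width and logits of variance $\gamma\log n$, without skip connections or MLPs. For $\gamma<1$, the rank collapses after a bounded number of layers, which we compute. For $\gamma>1$, almost all tokens are nearly orthonormal at each of the first $\exp(n^c)$ layers. The threshold is the same for all $N\ge2$, and ordinary attention has no such phase in this model. For $1<\gamma<2N$ the attention rows are also diffuse, so rank collapse and entropy collapse are avoided together. In the continuous-time limit of the corresponding residual network, the conjectured convergence holds for $\gamma<1$ and fails for $\gamma>1$.

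## 1 Introduction

Stacked attention layers tend to send all tokens to one vector (Dong et al., 2021; Noci et al., 2022; Wu et al., 2024). N-simplicial attention lets a query attend to $N$-tuples of tokens (for $N=2$: Clift et al., 2019; Roy et al., 2025). Dussolle and Liò (2025) asked how smoothing it is. They extended the known collapse bounds to every order, under smallness assumptions on weights and features. They concluded that higher orders need the same remedies as attention, and conjectured collapse in continuous time. This leaves open whether the order matters for typical weights.

For ordinary attention at random initialization, logits of bounded variance collapse a long context in one layer (Nait Saada et al., 2024). The closest work to ours is Giorlandino and Goldt (2025). Using the random energy model (Derrida, 1981) and methods of statistical physics, they identified $\gamma\log n$ as the relevant logit variance. They found rank collapse for $\gamma<2$. For $\gamma>2$ they found entropy collapse (Zhai et al., 2023), in which each query attends to a few keys, and positive token similarity still increases.

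Known ways to keep the rank include centering the attention matrix (Nait Saada et al., 2024), special value matrices (Wu et al., 2024), and identity weights for which each token attends to itself (Chen et al., 2025). Outside attention, batch normalization keeps deep random representations nearly orthogonal (Daneshmand et al., 2021). We show that raising the order from one to two is enough, with a single head and unstructured weights.

**Contributions.**

- **No over-smoothing above a threshold:** for $N\ge2$ and $\gamma>1$, pure N-simplicial attention keeps nearly full stable rank for $\exp(n^c)$ layers at polynomial width. §3.1
- **The threshold is sharp:** for $\gamma<1$ we find the exponent of the stable rank at every layer until it collapses. §3.2
- **The continuous-time conjecture:** with independent Gaussian weights, it is true below the same threshold and false above it. §3.3

## 2 Methods

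### 2.1 Preliminary

The tokens $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors and form the rows of $X$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\odot$ for the entrywise product. Put
$$G=XX^T,\qquad \bar G=n^{-2}\sum_{i,j}G_{ij},\qquad P=G^{\otimes N},\qquad M=n^N .$$
A simplex is a tuple $k=(k_1,\dots,k_N)\in[n]^N$, and the rows and columns of $P$ are indexed by simplexes.

### 2.2 Deep random N-simplicial attention

A layer has $d\times d$ matrices $W_K^{(0)},\dots,W_K^{(N)},W_V^{(1)},\dots,W_V^{(N)}$. All entries, in all layers, are independent standard normals. The queries, keys and values are
$$g_i=x_iW_K^{(0)},\qquad \kappa_k=\frac1{\sqrt d}\bigodot_{\ell=1}^N x_{k_\ell}W_K^{(\ell)},\qquad v_k=\frac1{\sqrt d}\bigodot_{\ell=1}^N x_{k_\ell}W_V^{(\ell)} .$$
With $\xi_{ik}=\langle g_i,\kappa_k\rangle$ and $\beta=\sqrt{\gamma\log n}$, the layer computes
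$$A_{ik}=\frac{e^{\beta\xi_{ik}}}{\sum_l e^{\beta\xi_{il}}},\qquad y_i=\sum_kA_{ik}v_k,\qquad x_i'=\frac{y_i}{|y_i|}.$$
If $y_i=0$, take any fixed unit vector. This is the layer of Dussolle and Liò without its skip connection, followed by RMS normalization. Rescaling the tokens to norm $\sqrt d$ gives weights of the usual variance $1/d$. We write $X^{(t)}$ for the tokens after $t$ layers.

**Assumptions.** *$N$ and $\gamma>0$ are fixed, $n\to\infty$, $d\ge n^{12N}$, and $|G^{(0)}_{ij}|\le\eta:=n^{-5N}$ for $i\ne j$.* Independent uniform tokens satisfy the last condition with probability $1-o(1)$.

### 2.3 Continuous time

For $N=1$, continuous-depth limits with independent weights are studied by Koubbi et al. (2026) and Fedorov et al. (2026). For general $N$, use the residual update
$$x_i'=\frac{x_i+\sqrt\nu\,y_i}{|x_i+\sqrt\nu\,y_i|}.$$
Let $d\to\infty$ with $n$ fixed. The array $\xi$ becomes Gaussian with covariance $G\otimes P$, while $\langle x_i,y_j\rangle\to0$ and $\langle y_i,y_j\rangle\to Q_{ij}:=A_i^TPA_j$. One step then changes $G_{ij}$ by
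$$\nu\big(Q_{ij}-\tfrac12G_{ij}(Q_{ii}+Q_{jj})\big)+O(\nu^2).$$
The entries of $Q$ are bounded functions of $\xi$ with bounded second derivatives, so their means are Lipschitz in $G$. As $\nu\to0$, with each step lasting time $\nu$, the Gram matrix follows the mean drift.

Starting from $G=I$, symmetry keeps all off-diagonal entries equal to one number $r$, as in Cowsik et al. (2024) and Koubbi et al. (2026). Our continuous-time model is thus
$$\dot r=\mathbb E Q_{12}-r\,\mathbb E Q_{11},\qquad r(0)=0. \tag{2.1}$$

## 3 Theoretical analysis

**Over-smoothing** is measured by the mean cosine similarity $\bar G$. If $\operatorname{res}(X)$ is $X$ minus its mean row, then $\|\operatorname{res}(X)\|_F^2=n(1-\bar G)$.

**Rank collapse** is measured by the stable rank $\operatorname{sr}(X)=n/\|G\|$, which satisfies $1\le\operatorname{sr}(X)\le\min(n,1/\bar G)$.

A heuristic locates the threshold. Each output $y_i$ has a part shared by all queries, of squared norm $\bar G^N$. It also has a private part, of squared norm about $Y=\sum_kA_{ik}^2$. This suggests
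$$\bar G'\approx\frac1n+\frac{\bar G^N}{\bar G^N+Y}.$$
The value $\bar G\sim1/n$ reproduces itself when $Y\gg n^{1-N}$. This is impossible for $N=1$. For $N\ge2$ it happens when $\gamma>1$, because $Y\approx n^{\gamma-N}$ up to $\gamma=N/2$ and $Y$ increases with $\gamma$.

### 3.1 No over-smoothing above the threshold

**Can pure N-simplicial attention keep its rank?**

> **Theorem 3.1.** Let $N\ge2$, $\gamma>1$ and $\varepsilon>0$. There is $c>0$ such that, for large $n$, with probability at least $1-\exp(-n^c)$ the following hold simultaneously for all $t\le\exp(n^c)$.
>
> 1. $\operatorname{sr}(X^{(t)})\ge n^{1-\varepsilon}$, and hence $\bar G^{(t)}\le n^{-1+\varepsilon}$.
> 2. Some set of at least $n-n^{1-c}$ tokens has a Gram matrix within $n^{-c}$ of the identity in operator norm.
>
> If also $\gamma<2N$, then any given row $i$ of any given one of these layers satisfies, with probability $1-o(1)$,
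> $$\max_kA_{ik}\le n^{-(\sqrt N-\sqrt{\gamma/2})^2+\varepsilon}.$$

The proof is in Appendix A. It only needs $|G^{(0)}_{ij}|\le n^{-2}$ for $i\neq j$. The last bound shows that the rows have entropy of order $\log n$.

The recursion above cannot prove this theorem. Over such depths, events of polynomially small probability occur many times. Two queries may select the same simplex and become almost equal, after which their attention rows are strongly dependent. We show that the network repairs these collisions, since nearby tokens are typically pushed apart by a factor of at least order $\beta$. Large clusters would therefore need many new collisions in a short time, which is exponentially unlikely.

### 3.2 Over-smoothing below the threshold

For $N\ge2$ and $\gamma<1$, put
$$a_t=1-(1-\gamma)\frac{N^t-1}{N-1},\qquad t_*=\min\{t:a_t\le0\}.$$

> **Theorem 3.2.** Let $N\ge2$ and $\gamma<1$. With probability $1-o(1)$,
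> $$\operatorname{sr}(X^{(t)})=n^{a_t+o(1)}\quad(t<t_*),\qquad \operatorname{sr}(X^{(t_*)})=n^{o(1)}.$$
> If $a_{t_*}<0$, which excludes only countably many $\gamma$, then $\bar G^{(t_*)}\to1$ in probability.

The proof is in Appendix B.

For comparison, the classical contraction of positive matrices shows that ordinary attention has no long-lived phase in this model. The argument is in the spirit of Wu et al. (2024), and we do not optimize the depth.

> **Proposition 3.3.** Let $N=1$, $\gamma>0$, $t=\lceil n^{6\sqrt\gamma+2}\rceil$, and assume also $d\ge n^2t^2$. With probability $1-o(1)$, all tokens of $X^{(t)}$ are within $e^{-n}$ of each other.

The proof is in Appendix C.

### 3.3 Over-smoothing in continuous time

> **Theorem 3.4.** For large $n$, the solution of (2.1) satisfies the following at all times $t\ge0$.
>
> 1. If $N=1$ or $\gamma<1$, then $1-r(t)\le\exp(-t/(2n^N))$.
> 2. If $N\ge2$ and $\gamma>1$, then $0\le r(t)\le1/n$.

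The proof is in Appendix D. The conjecture of Dussolle and Liò does not specify the weights. Theorem 3.4 decides it for the model of §2.3 when $\gamma\ne1$. In that model, attention always collapses, while its higher-order versions need not.

**Consequences.** These results are consistent with the bounds of Dussolle and Liò, which give collapse only for small weights and features. They show that the analogy with ordinary attention ends at logit variance $\log n$. The new phase resembles the chaotic phase of random MLPs (Poole et al., 2016). Tokens remain distinct, but we do not claim that input information is retained or that training is easy.

## 4 Conclusion

For every $N\ge2$, random N-simplicial attention has a sharp transition at $\gamma=1$. The depth needed for rank collapse jumps there from a constant to at least $\exp(n^c)$, and in continuous time collapse stops altogether. We have not treated the critical value, masks, fixed deterministic weights, strongly correlated inputs or widths comparable to $n$.

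---

## A Proof of Theorem 3.1: No over-smoothing above the threshold

**Conventions.** In all appendices $n$ is large. A probability is *negligible* if it is $o(n^{-C})$ for every $C$. For a matrix, $|P|$ and $P_-$ denote the entrywise absolute value and negative part.

Let $K$ and $V$ be the Gram matrices of the keys and values. A layer is *accurate* if all entries of $K-P$ and $V-P$ are at most $\eta$ in absolute value. This fails with probability at most $e^{-\sqrt n}$ (Lemma E.1). Given the keys and values, $\xi$ is centered Gaussian with covariance $G\otimes K$.

**Parameters.** Take $\delta=\delta(N,\gamma)$ from Lemma A.1. Fix $\alpha\in(0,\delta/100)$, small enough in terms of $N,\gamma,\varepsilon$, and put
$$\rho=n^{-\alpha},\quad m=\lceil n^{\alpha/(100N)}\rceil,\quad R=(10m)^N,\quad L=m^5,\quad s=m^{-10},\quad T=2m^{12}.$$

A pair $i\ne j$ is *strong* if $|G_{ij}|\ge\rho$. We call $G$ *good* if:

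- $\|\,|G|\,\|\le10m$, so that $\|\,|P|\,\|\le R$;
- there is a set $B$ of at least $n-n^{1-\delta}$ tokens, none in any strong pair, with $\|G_B-I\|\le4m\rho$.

For good $G$, write $\mathcal B=B^N$. Its complement $\mathcal E$ contains at most $Nn^{-\delta}M$ simplexes. If $k\in\mathcal B$ and $l\ne k$, then $|P_{kl}|<\rho$.

At every time we draw an auxiliary graph on the tokens, joining $i$ and $j$ independently with probability $\min(1,|G_{ij}|/\rho)$. It contains all strong pairs. In every layer each token is either *regular* or *irregular*, as defined before Lemma A.2.

**Merging is rare.** Suppose at most $2m$ tokens are partitioned into blocks, with no strong pair across blocks. One layer updates the partition as follows. Delete each block containing an irregular token, then merge the remaining blocks along the edges of the new graph. Again there is no strong pair across blocks. The *loss* is the decrease in the number of blocks. For good $G$, Lemma A.3 gives
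$$\mathbb P(\text{loss}\ge r)\le n^{-(1+3\delta)r}\qquad(r=1,2,\dots). \tag{A.1}$$

**Strong pairs separate.** For a pair with $\Delta=|x_i-x_j|>0$, let $f=(2/\Delta)^s$ if the pair is strong and $f=0$ otherwise. Write $\Delta',f'$ for the values after one layer. For good $G$, Lemmas A.4 and A.6 give
$$\mathbb P(\Delta'<e^{-L}\Delta)\le e^{-m},\qquad \mathbb E\big[f'\,\mathbf 1\{\Delta'\ge e^{-L}\Delta\}\big]\le(1-s)f+n^{-\alpha}. \tag{A.2}$$
Negative powers of a distance are classical Lyapunov functions for random flows (Baxendale and Stroock, 1988).

**Proof of the theorem.** The input is good and has no strong pair. Let $\sigma$ be the first time at which $G$ is not good, or some distance has just been multiplied by less than $e^{-L}$. We show that $\mathbb P(\sigma=t)\le n^3e^{-m}$ for each $t\ge1$.

*Step 1: every small set soon has no strong pair.* Fix a set $S$ of at most $2m$ tokens. Let $F_u$ be the sum of $f$ over its pairs at time $u$, multiplied by $\mathbf 1\{\sigma>u\}$. Since $2m^2n^{-\alpha}\le s/2$, (A.2) gives
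$$\mathbb E[F_{u+1}\mid\text{past}]\le(1-s)F_u+s/2 .$$
Thus $\mathbb EF_u\le1/2$ for all $u$. If $F_u>0$, then $F_u\ge1$ and the right side is at most $(1-s/2)F_u$. Hence, for every $t_0$,
$$\mathbb P(F_u>0\text{ for all }t_0\le u\le t_0+T)\le(1-s/2)^T\le e^{-m^2}.$$

*Step 2: large losses are unlikely.* Fix $t$. In Steps 2 to 4, all events are intersected with $\{\sigma\ge t\}$, so that layers $1,\dots,t$ have good inputs.

Let $t_0$ be either $\max(0,t-T-1)$ or $\max(0,t-2T-1)$. Let $u_0\ge t_0$ be the first time at which $S$ has no strong pair. If $t_0=0$ then $u_0=0$. Otherwise $u_0\le t_0+T$, except with probability $e^{-m^2}$.

Start from the partition of $S$ into singletons at time $u_0$, and update it until time $t$. There are at most $(2T+1)^r$ ways to distribute $r$ units of loss among the layers. Applying (A.1) successively gives, for $1\le r\le m$,
$$\mathbb P(u_0>t_0+T\ \text{ or total loss}\ge r)\le n^{-(1+2\delta)r}. \tag{A.3}$$

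*Step 3: three union bounds.* Call a token *tainted* if it is irregular in one of the layers $u\ge1$ with $t-T\le u\le t$, and *clean* otherwise. Each of the following fails with probability at most $e^{-m}$.

(a) *There are fewer than $m$ tainted tokens.* Use $t_0=\max(0,t-2T-1)$. If $S$ consists of $m$ tainted tokens and $u_0\le t_0+T$, all its blocks are eventually deleted. The loss is then $m$, and the union bound is $n^mn^{-(1+2\delta)m}$.

(b) *In the graph at time $t$ restricted to clean tokens, all components have size below $m$.* Use $t_0=\max(0,t-T-1)$. No block of a clean set is deleted. A connected clean set of size $m$ ends as one block, so its loss is $m-1$. The union bound is $n^{1-2\delta(m-1)}$.

(c) *There are fewer than $n^{1-3\delta/2}$ disjoint strong pairs of clean tokens.* With $t_0$ as in (b), the union of $m$ such pairs has loss at least $m$. So the expected number of ordered $m$-tuples of disjoint such pairs is at most $n^{(1-2\delta)m}$. If (c) fails, there are at least $(n^{1-3\delta/2}/2)^m$ of them. Apply Markov's inequality.

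*Step 4: the state at time $t$ is good.* Outside an event of probability $2e^{-m}$, every clean $i$ satisfies
$$\sum_{j\ne i\text{ clean}}\min(1,|G_{ij}|/\rho)\le4m. \tag{A.4}$$
Indeed, if this fails for some $i$, then by Chernoff's bound $i$ has at least $m$ clean neighbors with conditional probability at least $1/2$. That violates (b).

By (A.4), the clean block of $|G|$ has norm at most $4m+1$. Each tainted token adds at most $1$ to $\|X^TX\|$, so $\|G\|\le5m$. Every row therefore satisfies $\sum_jG_{ij}^2\le5m$. The tainted rows and columns have total Frobenius norm at most $\sqrt{10}\,m$, which gives $\|\,|G|\,\|\le10m$.

Let $B$ consist of the clean tokens in no strong pair. At most $5m^2/\rho^2$ strong pairs involve a tainted token. Each clean strong pair lies in a component that contains an edge of a fixed maximal matching of such pairs. By (a), (b) and (c),
$$n-|B|\le m+5m^2n^{2\alpha}+mn^{1-3\delta/2}\le n^{1-\delta}.$$
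Finally, (A.4) gives $\|G_B-I\|\le4m\rho$.

Together with the first bound in (A.2), this proves $\mathbb P(\sigma=t)\le n^3e^{-m}$. Take $c=\alpha/(200N)$ and sum over $t\le\exp(n^c)$. Goodness gives conclusions 1 and 2.

*Step 5: diffuse rows.* Let $G$ be good and $\gamma<2N$. Lemmas E.2 and E.3, with $a=\sqrt\gamma$, give $\sum_ke^{\beta\xi_{ik}}\ge n^{N+\gamma/2-o(1)}$ with probability $1-o(1)$. A union bound gives $\max_ke^{\beta\xi_{ik}}\le n^{\sqrt{2N\gamma}+o(1)}$ with probability $1-o(1)$. Dividing proves the last claim. ∎

We now prove the lemmas. For a level $\theta$ and a standard normal $\zeta$, put
$$h(z)=\min(1,e^{\beta(z-\theta)}),\qquad \mu_1=\mathbb Eh(\zeta),\qquad\mu_2=\mathbb Eh(\zeta)^2 .$$

**Lemma A.1.** *Let $N\ge2$ and $\gamma>1$. There is $\delta\in(0,1/10)$ such that for every $\alpha>0$ one can choose $\theta$ with*
$$M\mu_1^2\le n^{-1-12\delta},\qquad M\mu_2\le n^\alpha,$$
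*and such that every vector $\xi$ as in Lemma E.3 satisfies $\sum_ke^{2\beta\xi_k}\ge e^{2\beta\theta+2}$ outside a negligible event.*

**Proof.** Put $\theta_0=\sqrt\gamma+N/(2\sqrt\gamma)$ if $\gamma\le N/2$, and $\theta_0=\sqrt{2N}$ otherwise. Then
$$\sup_{0<a<\sqrt{2N}}\big(N-a^2/2+2a\sqrt\gamma\big)=2\sqrt\gamma\,\theta_0 .$$
Take $\theta=(\theta_0-\epsilon)\sqrt{\log n}$ with $\epsilon>0$ small. Lemma E.3 gives the last assertion.

For $j=1,2$ and $0\le\lambda\le j\sqrt\gamma$ we have $h(z)^j\le e^{\lambda\sqrt{\log n}\,(z-\theta)}$. Hence $\mu_j\le n^{\lambda^2/2-\lambda\theta_0+O(\epsilon)}$. Choose $\lambda=\min(j\sqrt\gamma,\sqrt{2N})$.

For $j=2$ this gives $M\mu_2\le n^{O(\epsilon)}$. For $j=1$ it bounds the exponent of $M\mu_1^2$, up to $O(\epsilon)$, by $-\gamma$ when $\gamma\le N/2$. When $\gamma>N/2$ the bound is $(\sqrt{2N}-\lambda)^2-N<-N/2$. In both cases it is strictly below $-1$. ∎

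From now on in this appendix, $G$ is good. Put $H=M^{1/2}n^{-1/2+2\delta}$ and $p=n^{-1-4\delta+3\alpha}$, so that $H\mu_1\le n^{-1-4\delta}$. For a row $\xi_i$, write $h_i=(h(\xi_{ik}))_k$. The row, and its token, are *regular* if
$$\sum_ke^{2\beta\xi_{ik}}\ge e^{2\beta\theta},\qquad h_i^TP_-h_i\le\tfrac14,\qquad h_i^T|P|\mathbf 1\le H .$$
A row is *robust* if every vector within $1/\beta$ of it in the maximum norm is regular.

**Lemma A.2.** *A row with law $\mathcal N(0,P)$ is robust with probability at least $1-p$. In an accurate layer, regular tokens $i,j$ satisfy*
$$|G'_{ij}|\le2\big(h_i^T|P|h_j+M\eta\big). \tag{A.5}$$

**Proof.** Moving a logit by $1/\beta$ changes $h$ by a factor of at most $e$. It therefore suffices to verify the three conditions with a constant margin. Lemma A.1 handles the first. By the Gaussian inequalities recalled in Appendix E,
$$\mathbb E\,h_i^TP_-h_i\le RM\mu_1^2\le Rn^{-1-12\delta},\qquad \mathbb E\,h_i^T|P|\mathbf 1\le RM\mu_1=o(H),$$
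$$\operatorname{Var}(h_i^T|P|\mathbf 1)\le\mu_2\,\mathbf 1^T|P|^3\mathbf 1\le R^3n^\alpha .$$
Since $N\ge2$, we have $H^2\ge n^{1+4\delta}$. Markov's and Chebyshev's inequalities give the first claim.

For a regular row, let $\hat w$ be the vector $(e^{\beta\xi_{ik}})_k$ divided by its Euclidean norm. Then $0\le\hat w\le h_i$ entrywise, so $\hat w^TV\hat w\ge1-\frac14-M\eta\ge\frac12$. This bounds the two norms in the denominator of $G'_{ij}$. The numerator is at most $h_i^T|P|h_j+M\eta$ in absolute value. ∎

**Lemma A.3.** *Inequality (A.1) holds.*

**Proof.** We may assume $r\le2m$. By Lemma E.2, couple the rows with rows $\xi_i^*$ of law $\mathcal N(0,P)$ that are independent across blocks. Except with probability $\exp(-n^{\alpha/2})$, the layer is accurate and all coupled logits differ by at most $1/\beta$. Work on this event.

A loss of at least $r$ has a witness with $r$ elements. It consists of irregular tokens in distinct blocks, together with edges between regular tokens that form a forest on the other blocks. There are at most $(4m^2)^r$ possible witnesses. Fix one and root its forest.

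An irregular token has a starred row that is not robust. Next consider an edge from $i$ in a parent block to $j$ in a child block. Given the layer, (A.5) bounds the probability that it is present with regular endpoints by
$$2\rho^{-1}\big(e^2h_i^{*T}|P|h_j^*+M\eta\big)\,\mathbf 1\{h_i^{*T}|P|\mathbf 1\le eH\}.$$
For fixed $\xi_i^*$, the mean of this over $\xi_j^*$ is at most $2\rho^{-1}(e^3H\mu_1+M\eta)\le p/\rho$.

The edges are conditionally independent, so these bounds multiply. Now drop the coupling event and integrate over the independent blocks, leaves first. A leaf block occurs in only one remaining factor. Each edge contributes at most $p/\rho$, and each irregular token at most $p$. Hence
$$\mathbb P(\text{loss}\ge r)\le(4m^2p/\rho)^r+\exp(-n^{\alpha/2})\le n^{-(1+3\delta)r}.\qquad∎$$

For the next two lemmas, fix a pair at distance $\Delta>0$ and condition on accurate keys and values. The excluded probability $e^{-\sqrt n}$ is absorbed in the error terms. Put $b=\Delta/2$ and $a=\sqrt{1-b^2}$. The two queries can be written as $ag\pm bg'$, with $g,g'$ independent standard Gaussian vectors. Set
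$$z_k=\langle g,\kappa_k\rangle,\qquad z_k'=\langle g',\kappa_k\rangle,\qquad w_k^\pm=e^{\beta(az_k\pm bz_k')},\qquad y^\pm=\sum_kw_k^\pm v_k .$$
The two outputs are $y^\pm/|y^\pm|$.

**Lemma A.4.** $\mathbb P(\Delta'<e^{-L}\Delta)\le e^{-m}$.

**Proof.** Choose distinct $k^\circ,l^\circ\in\mathcal B$, and put
$$\phi=\langle y^+,v_{k^\circ}\rangle\langle y^-,v_{l^\circ}\rangle-\langle y^+,v_{l^\circ}\rangle\langle y^-,v_{k^\circ}\rangle=\sum_{k,l}D_{kl}w_k^+w_l^- .$$
Here $D_{kl}=V_{kk^\circ}V_{ll^\circ}-V_{kl^\circ}V_{lk^\circ}$ is antisymmetric, with $|D_{kl}|\le3$ and $D_{k^\circ l^\circ}\ge1/2$. By antisymmetry, $|\phi|\le3|y^+||y^-|\Delta'$.

If $a\ge b$, let $u$ be the coordinate of $g$ along the unit vector in direction $\kappa_{k^\circ}+\kappa_{l^\circ}$. Combine the terms $(k,l)$ and $(l,k)$ into
$$2D_{kl}\sinh\big(\beta b(z_k'-z_l')\big)\,e^{\beta a(z_k+z_l)} .$$
If $a<b$, let $u$ be the coordinate of $g'$ along the unit vector in direction $\kappa_{k^\circ}-\kappa_{l^\circ}$, and do not combine terms. In both cases, condition on the other coordinates of $(g,g')$.

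Each of $\kappa_{k^\circ},\kappa_{l^\circ}$ has inner product $o(1)$ with every other key. So $\psi(u)=e^{2\beta u}\phi$ is a sum of at most $M^2$ terms $c_je^{\lambda_ju}$ with $0\le\lambda_j\le4\beta$. The exponent $\lambda_0$ of the term $(k^\circ,l^\circ)$ exceeds all others by at least $\beta/3$. In particular $\lambda_j\le\frac{11}{12}\lambda_0$ for $j\ne0$.

Except with probability $O(e^{-2m})$, all $z_k,z_k'$ evaluated at $u=0$ lie in $[-m,m]$, and in the first case $|z'_{k^\circ}-z'_{l^\circ}|\ge e^{-2m}$. Then $|c_j|\le\Delta e^{m^2}$ for all $j$, and $|c_0|\ge\Delta e^{-m^2}$. For $J=m^3$, the leading term dominates the $J$-th derivative:
$$|\psi^{(J)}(u)|\ge\Delta e^{-2m^2}\qquad(|u|\le m).$$

We use the standard sublevel estimate. Suppose that $|\psi|\le\epsilon$ on a closed subset of $[-m,m]$ of measure $\ell>0$. Choose $u_0<\dots<u_J$ in it with consecutive gaps at least $\ell/J$. The divided difference of $\psi$ at these points is at most $\epsilon(2J/\ell)^J/J!$ in absolute value, and it equals a value of $\psi^{(J)}/J!$. For $\epsilon=\Delta e^{-2m^2-2mJ}$, this gives $\ell\le2Je^{-2m}$.

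Since $u$ is standard normal, we have $|u|\le m$ and $|\psi(u)|>\epsilon$ except with probability $O(m^3e^{-2m})$. Then $|y^\pm|\le e^{m^2}$, and
$$\Delta'\ge\Delta e^{-2m^4-O(m^2)}\ge e^{-L}\Delta.\qquad∎$$

**Lemma A.5.** *Put $\Delta_\beta=\min(1,\beta\Delta)$. There is $C_1>0$, depending only on $\gamma$, such that*
$$\mathbb E\min\{2L,\log_+(\Delta_\beta/\Delta')\}\le C_1 .$$

**Proof.** Let $\vartheta$ be the angle between the restrictions $w^+_{\mathcal B}$ and $w^-_{\mathcal B}$.

*Reduction to $\vartheta$.* By Lemmas E.2 and A.1 and Markov's inequality, except with probability $O(n^{\alpha-\delta/2})$,
$$|w^\pm_{\mathcal E}|\le n^{-\delta/4}|w^\pm|,\qquad\max_k|z_k'|\le\log n .$$
Here we used $w_k^\pm/|w^\pm|\le h(az_k\pm bz'_k)$ and $|\mathcal E|\mu_2\le Nn^{\alpha-\delta}$. Since $\|V\|\le2R$ and $\|V_{\mathcal B}-I\|=O(m\rho)$, it follows that $|y^\pm|=(1+o(1))|w^\pm|$.

Put $\chi=|y^+|/|y^-|$ and $q=w^+-\chi w^-$. Then $\Delta'=|\sum_kq_kv_k|/|y^+|$ and $|q_{\mathcal B}|\ge|w^+_{\mathcal B}|\sin\vartheta$. We also have
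$$|q_{\mathcal E}|\le O(\sqrt R\,\Delta\log^2n)\,n^{-\delta/4}|w^+| .$$
For $\Delta\ge\log^{-2}n$ this is the triangle inequality. For smaller $\Delta$, we have $w_k^-/w_k^+=1+O(\Delta\log^2n)$ uniformly in $k$. Hence $\chi=O(1)$ and $\chi-1=O(\sqrt R\,\Delta\log^2n)$, which gives the bound. Therefore
$$\Delta'\ge\tfrac12\sin\vartheta-n^{-\delta/5}\Delta. \tag{A.6}$$

*The angle.* Let $\pi$ be the probability vector on $\mathcal B$ proportional to $e^{2\beta az_k}$. Then
$$\frac1{\cos^2\vartheta}=\sum_{k,l}\pi_k\pi_l\cosh\big(\beta\Delta(z_k'-z_l')\big).$$
Thus $\tan^2\vartheta\ge\frac12\beta^2\Delta^2UZ$, where
$$U=1-\sum_k\pi_k^2,\qquad Z=U^{-1}\sum_{k\ne l}\pi_k\pi_l(z_k'-z_l')^2 .$$
Given $g$, the variable $Z$ is a convex combination of squares of centered Gaussians of variance $2+o(1)$. Jensen's inequality gives $\mathbb EZ^{-1/4}=O(1)$, so $\mathbb P(Z\le\lambda)=O(\lambda^{1/4})$.

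If $\Gamma$ is the gap between the two largest $z_k$ with $k\in\mathcal B$, then $U\ge1-\max_k\pi_k\ge\frac12e^{-2\beta\Gamma}$. Write $z_{\mathcal B}=K_{\mathcal B}^{1/2}\zeta$ with independent standard normals $\zeta_k$. We have $\|K_{\mathcal B}-I\|=O(m\rho)$. So, outside a negligible event, $\max_k|z_k-\zeta_k|\le1/\beta$ and the second largest $\zeta_k$ exceeds $\sqrt{\log n}$.

Given a second largest value $x\ge0$, the largest is a standard normal conditioned to exceed $x$. It exceeds $x+u$ with probability at most $e^{-xu}$. Hence $\mathbb P(U\le\lambda)=O(\lambda^{1/(2\sqrt\gamma)})$, up to a negligible term.

*Conclusion.* If $U,Z>\lambda$ and $\lambda\le1$, then $\sin\vartheta\ge\lambda\Delta_\beta/2$. Put $c_1=\min(1/4,1/(2\sqrt\gamma))$. Since $\Delta\le2\Delta_\beta$, (A.6) gives
$$\mathbb P(\Delta'<\lambda\Delta_\beta/8)\le C\lambda^{c_1}+O(n^{\alpha-\delta/2})\qquad(16n^{-\delta/5}\le\lambda\le1),$$
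with $C$ depending only on $\gamma$. Integrating, the expectation in the lemma is at most
$$\log8+C/c_1+2L\cdot O(n^{-c_1\delta/5}+n^{\alpha-\delta/2}).$$
The last term tends to zero for small $\alpha$. ∎

**Lemma A.6.** *The second inequality in (A.2) holds.*

**Proof.** Put $\Delta_0=e^{-C_1-2}$, which does not depend on $\alpha$.

*Case $\Delta<\Delta_0$.* The pair is strong, and $\Delta_\beta/\Delta\ge e^{C_1+2}$. Let $Y$ be $\log(\Delta/\Delta')$ truncated to $[-L,L]$. Lemma A.5 gives $\mathbb EY\le-2$. The expectation in (A.2) is at most
$$f\,\mathbb Ee^{sY}\le f\,(1-2s+s^2L^2)=(1-s)f .$$

*Case $\Delta\ge\Delta_0$.* Here $f'\le2$ whenever $\Delta'\ge e^{-L}\Delta$. It suffices to show that the new pair is strong with probability at most $n^{-\alpha}/2$.

Apply Lemma E.2 with the single block $\{i,j\}$. By Lemma A.2 and Markov's inequality, that probability is at most
$$3p+O(\rho^{-1})\big(\mathbb E\,h_i^{*T}|P|h_j^*+M\eta\big).$$
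The terms with $k,l\in\mathcal E$ contribute at most $R|\mathcal E|\mu_2\le NRn^{\alpha-\delta}$ to this expectation.

For all other terms, the correlation $G_{ij}P_{kl}$ of the two logits is at most $r_0=1-\Delta_0^2/2$. By hypercontractivity and Hölder's inequality, they contribute at most
$$RM\big(\mathbb Eh^{1+r_0}\big)^{\frac2{1+r_0}}\le R\,(M\mu_1^2)^{\frac{1-r_0}{1+r_0}}(M\mu_2)^{\frac{2r_0}{1+r_0}}\le Rn^{\alpha-\Delta_0^2/4}.$$
The claim follows for $\alpha\le\min(\delta,\Delta_0^2)/100$. ∎

## B Proof of Theorem 3.2: Over-smoothing below the threshold

Put $\tau=\log^{-3}n$. For $0<a\le1$, say that $G$ has *type $a$* if its entries are nonnegative, each row has $O(1)$ entries above $\tau$, and
$$n^{-a-o(1)}\le\bar G\le\|G\|/n\le n^{-a+o(1)} .$$
Let $a'=Na-N+\gamma$. We prove that, with probability $1-o(1)$:

- $G'$ has type $a'$ if $a'>0$;
- $\bar G'\ge n^{-o(1)}$ if $a'=0$;
- $\bar G'=1-o(1)$ if $a'<0$.

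The identity has type $1$ and $a_{t+1}=Na_t-N+\gamma$, so this proves the theorem. In the first layer we replace $G$ by $I$, which changes all covariances by $O(\eta)$.

**Removing finite width.** By Lemma E.2, with probability $1-o(1)$ the logits are within $n^{-N}$ of a Gaussian array with covariance $G\otimes P$. With probability $1-o(1)$, that array is bounded by $\sqrt{2(N+2)\log n}$. Its attention weights are then at least $n^{-2\sqrt{2N+4}}/M\ge n^{-4N}$.

Since $P\ge0$ entrywise, we get $A_i^TPA_j\ge n^{-4N}\gg\eta$. So replacing $K$ and $V$ by $P$ changes each entry of $G'$ by a factor $1+o(1)$, uniformly. We may thus assume $K=V=P$, provided that we prove the condition on rows with $\tau/2$ in place of $\tau$.

**Moments.** Rescale a row so that $w_k=e^{\beta\xi_k-\beta^2/2}$ and $y=\sum_kw_kv_k$. Let $\bar y$ and $\Gamma$ be the mean and covariance of $y$, and put $D=n^{N+\gamma}$. Then
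$$|\bar y|^2=M^2\bar G^N=Dn^{-a'+o(1)} .$$
The covariance of $w$ is $\Sigma_{kl}=e^{\beta^2P_{kl}}-1\ge0$. It is at most $2\beta^2P_{kl}$ when $P_{kl}\le\tau$. Each row has $O(1)$ other entries, all at most $n^\gamma$. Thus
$$\operatorname{tr}\Gamma=\sum_{k,l}P_{kl}\Sigma_{kl}\le o(|\bar y|^2)+O(D). \tag{B.1}$$
Put $e=\bar y/|\bar y|$. We have $\langle x_i',e\rangle\ge0$ and $\bar G'\ge(n^{-1}\sum_i\langle x_i',e\rangle)^2$. If $a'<0$, then (B.1) gives $\mathbb E\langle x_i',e\rangle\to1$, and the claim follows.

Now let $a'\ge0$. Then $\|P\|\le n^{\gamma-a'+o(1)}$ and $\|\Sigma\|\le n^{\gamma+o(1)}$. Using $\|P\|_F^2\le M\|P\|$ and $a'\le\gamma\le N-\gamma$, we obtain
$$\|\Gamma\|\le\|\Sigma\|\|P\|\le n^{\gamma-N+o(1)}|\bar y|^2,\qquad\|\Gamma\|_F\le\|\Sigma\|\|P\|_F\le Dn^{-a'+o(1)}. \tag{B.2}$$

**Lower bound.** By (B.1) and (B.2), each row satisfies $\langle y,e\rangle\ge|\bar y|/2$ and $|y|^2\le Dn^{o(1)}$ with probability $1-o(1)$. With probability $1-o(1)$, at least half of the rows do so. Then $\bar G'\ge n^{-a'-o(1)}$.

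**Upper bounds for $a'>0$.** The graph $\{G_{ij}>\tau\}$ has bounded degree, so it has an independent set of $\Omega(n)$ tokens. Lemma E.3 therefore applies, at level $2\sqrt\gamma<\sqrt{2N}$. It gives $|y|^2\ge|w|^2\ge Dn^{-o(1)}$ outside a negligible event.

By (B.2), for every fixed unit vector $u$, and for two independent outputs $x',x''$,
$$\mathbb P(\langle u,x'\rangle>\tau/200)\le n^{\gamma-N+o(1)},\qquad\mathbb E\langle x',x''\rangle^2\le n^{-2a'+o(1)}. \tag{B.3}$$
The first bound is Chebyshev's inequality. The second uses that, for independent copies, $\mathbb E\langle y,\tilde y\rangle^2\le(|\bar y|^2+\|\Gamma\|_F)^2$.

Take a bounded number of tokens with pairwise correlations at most $\tau$. Lemma E.2 couples their rows to independent rows within $1/\beta$, outside a negligible event. Since $P\ge0$, this changes the output correlations by a factor of at most $e^4<100$.

Fix an integer $J$ with $J(N-1-\gamma)>2$. Consider $J+1$ such tokens $i,j_1,\dots,j_J$, and condition on the independent row of $i$. By (B.3), all $G'_{ij_\ell}$ exceed $\tau/2$ with probability at most $n^{(\gamma-N)J+o(1)}$. The sum over the at most $n^{J+1}$ choices is $o(1)$. Any sufficiently large constant number of entries above $\tau/2$ in one row would contain such a choice, by the bounded degree. So every row of $G'$ has $O(1)$ such entries.

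Finally, the entries of $G'$ at positions where $G_{ij}>\tau$ form a matrix of norm $O(1)$. By (B.3) and Markov's inequality, the others have Frobenius norm at most $n^{1-a'+o(1)}$ with probability $1-o(1)$. Hence $G'$ has type $a'$. ∎

## C Proof of Proposition 3.3: Ordinary attention

For $N=1$ we can write $X^{(t)}=\Pi_tZ_t$. Here $Z_t$ is $X^{(0)}$ times the successive matrices $W_V/\sqrt d$. The factor $\Pi_t$ is a product of attention matrices and positive diagonal matrices.

An $n\times d$ standard Gaussian matrix divided by $\sqrt d$ has singular values within $2\sqrt{n/d}$ of $1$, with probability at least $1-2e^{-n/2}$ (Davidson and Szarek, 2001). Apply this to the row space at each layer. Since $t\sqrt{n/d}\to0$, all singular values of $Z_t$ are $1+o(1)$ with probability $1-o(1)$.

For a positive matrix, put
$$\Theta(A)=\max_{i,j,k,l}\log\frac{A_{ik}A_{jl}}{A_{il}A_{jk}}.$$
This is invariant under positive diagonal scaling, and $\Theta(A\Pi)\le\tanh(\Theta(A)/4)\,\Theta(\Pi)$ (Birkhoff, 1957).

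Given the past, a layer has $\max|\xi_{ik}|\le3\sqrt{\log n}$ with probability $1-o(1)$. In that case $\Theta(A)\le12\sqrt\gamma\log n$, and the contraction factor is at most $1-n^{-6\sqrt\gamma}$. With probability $1-o(1)$, this holds in the first layer and in at least half of the others. Then $\Theta(\Pi_t)\le e^{-2n}$.

The rows of $\Pi_t$ are thus proportional up to relative error $O(e^{-2n})$. Since $Z_t$ is nearly an isometry, the unit rows of $\Pi_tZ_t$ are within $e^{-n}$ of each other. ∎

## D Proof of Theorem 3.4: Continuous time

For $r\in[0,1]$ we have $\bar G=r+(1-r)/n\ge\max(r,1/n)$. By symmetry, $\mathbb EA_i$ is uniform. Two logit rows are independent and identically distributed given their common Gaussian component. Jensen's inequality therefore gives
$$\mathbb EQ_{12}\ge\bar G^N. \tag{D.1}$$
The drift is positive at $0$ and vanishes at $1$, so $r$ stays in $[0,1]$.

**Case $N=1$.** Since $Q_{11}\le1$, (D.1) gives $\dot r\ge(1-r)/n$.

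**Case $N\ge2$, $\gamma>1$.** It suffices to show that the drift is negative at $r=1/n$. Lemma E.2 couples the two rows to independent ones within $1/\beta$, outside a negligible event. So $\mathbb EQ_{12}=O(\bar G^N)=O(n^{-N})$.

Take $\theta$ from Lemma A.1. With probability at least $1/3$, the last conclusion of that lemma holds and $\sum_kh(\xi_{1k})\le2M\mu_1$. On this event,
$$Q_{11}\ge\sum_kA_{1k}^2\ge(2M\mu_1)^{-2}\ge\tfrac14n^{1-N+12\delta}.$$
Hence $r\,\mathbb EQ_{11}\ge n^{-N+12\delta}/12>\mathbb EQ_{12}$.

**Case $N\ge2$, $\gamma<1$.** Put $\epsilon=(1-\gamma)/(2N)$. We show that $\dot r\ge(1-r)/(2n^N)$.

First let $r\le n^{-\epsilon}$, and put $w_k=e^{\beta\xi_{1k}-\beta^2/2}$. Lemma E.3 at level $\sqrt\gamma$ gives $\sum_kw_k\ge Mn^{-o(1)}$ outside a negligible event. Also $\mathbb E\,w^TPw\le Mn^\gamma+2M^2\bar G^N$. Using $\bar G^N\ge rn^{1-N}$, we get
$$r\,\mathbb EQ_{11}\le n^{o(1)}(n^{\gamma-1}+n^{-\epsilon})\,\bar G^N\le\tfrac12\bar G^N .$$
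Together with (D.1), this gives the bound.

Now let $r\ge n^{-\epsilon}$. We have
$$P_{kl}\le r^N+N(1-r)\sum_\ell\mathbf 1\{k_\ell=l_\ell\}.$$
Put $Z_j=\sum_{k:k_1=j}w_k$. By symmetry among the $N$ positions,
$$\mathbb EQ_{11}\le r^N+N^2(1-r)\,\mathbb E\frac{\sum_jZ_j^2}{(\sum_jZ_j)^2}.$$
Write the logit of the simplex $(j,k')$ as $\sqrt r\,\zeta_{k'}+\sqrt{1-r}\,\zeta^{(j)}_{k'}$. The vectors $\zeta,\zeta^{(1)},\dots,\zeta^{(n)}$ are independent, each with covariance $G^{\otimes(N-1)}$.

Given $\zeta$, the $Z_j$ are independent and identically distributed, with $\mathbb EZ_j^2\le n^\gamma(\mathbb EZ_j)^2$. By Chebyshev's inequality, their sum is below half its mean with probability at most $4n^{\gamma-1}$. The expected ratio above is therefore at most $8n^{\gamma-1}$. Since $r^N\ge n^{-(1-\gamma)/2}$,
$$\dot r\ge(1-r)(r^N-8N^2n^{\gamma-1})\ge\frac{1-r}{2n^N}.\qquad∎$$

## E Complementary lemmas

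We use the following classical facts (see Janson, 1997, for the last three). Let $\zeta,\zeta'$ be standard normals with correlation $r$, and let $h\ge0$ be bounded and nondecreasing.

- **Slepian's inequality.** $\mathbb Eh(\zeta)h(\zeta')$ is nondecreasing in $r$. For a centered Gaussian vector with unit variances, $\mathbb P(\max_k\xi_k\le u)$ is nondecreasing in the correlations.
- **Gebelein's inequality.** $|\operatorname{Cov}(h(\zeta),h(\zeta'))|\le|r|\,\mathbb Eh(\zeta)^2$.
- **Hypercontractivity.** For $r\ge0$, $\mathbb Eh(\zeta)h(\zeta')\le(\mathbb Eh(\zeta)^{1+r})^{2/(1+r)}$.
- **Polynomial tails.** A Gaussian polynomial $Z$ of degree at most $2N$ satisfies $\mathbb P(|Z|>u\|Z\|_{L^2})\le\exp(-c_Nu^{1/N})$ for $u\ge2$.

**Lemma E.1.** *For any unit tokens, a layer is accurate with probability at least $1-e^{-\sqrt n}$.*

**Proof.** Each entry of $K$ or $V$ is an average of $d$ independent Gaussian polynomials of degree $2N$. Its mean is the corresponding entry of $P$, and its variance is at most $3^N/d$. Since $\eta\sqrt d\ge n^N$, a deviation above $\eta$ has probability $e^{-\Omega(n)}$. Take a union bound. ∎

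**Lemma E.2.** *Fix accurate keys and a set $S$ of tokens partitioned into blocks. Let $G^*$ be $G_S$ with the entries across blocks set to zero, and put $\omega=\|G_S-G^*\|+M\eta$. The rows $(\xi_i)_{i\in S}$ can be coupled with a centered Gaussian array $\xi^*$ of covariance $G^*\otimes P$ so that*
$$\mathbb P\Big(\max_{i,k}|\xi_{ik}-\xi^*_{ik}|>u\Big)\le2|S|M\,e^{-u^2/(6\omega)} .$$

**Proof.** Apply $G_S^{1/2}\otimes K^{1/2}$ and $(G^*)^{1/2}\otimes P^{1/2}$ to the same standard Gaussian array. Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1). Each difference therefore has standard deviation at most
$$(1+\eta)^{1/2}\|G_S-G^*\|^{1/2}+(M\eta)^{1/2}\le\sqrt{3\omega}.$$
Take a union bound. ∎

**Lemma E.3.** *Let $\xi\in\mathbb R^M$ be centered Gaussian with unit variances. Suppose that $\Omega(M)$ of its coordinates have pairwise correlations at most $\tau=\log^{-3}n$. Fix $0<a<\sqrt{2N}$ and $\epsilon>0$. Outside a negligible event, at least $n^{N-a^2/2-\epsilon}$ coordinates exceed $a\sqrt{\log n}$.*

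**Proof.** We may assume $\epsilon<N-a^2/2$. From the weakly correlated coordinates, form at least $n^{N-a^2/2-\epsilon}$ disjoint batches of size $\lceil n^{a^2/2+\epsilon/2}\rceil$. By Slepian's inequality, a batch has no coordinate above $a\sqrt{\log n}$ with probability at most
$$\mathbb P\Big(\sqrt\tau\,\zeta_0+\sqrt{1-\tau}\max_j\zeta_j\le a\sqrt{\log n}\Big),$$
where $\zeta_0$ and the $\zeta_j$ are independent standard normals and $j$ ranges over the batch.

Choose $\tilde a>a$ with $\tilde a^2/2<a^2/2+\epsilon/4$. The maximum is below $\tilde a\sqrt{\log n}$ with probability at most $\exp(-n^{\epsilon/4})$. Otherwise the event requires $\zeta_0\le-\Omega(\log^2n)$. Both probabilities are negligible, and they remain so after a union bound over the batches. ∎
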